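\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{thm*}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\ii}{\mathrm i}

\title{Learning $k$-body Hamiltonians with few rounds of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Flammia, Preskill and Tong learn a $k$-body Hamiltonian with $M$ unknown Pauli terms to $\ell^p$ error $\epsilon$, $1\le p\le2$, in total evolution time $\tO(M^{1/p+1/2}/\epsilon)$. They use one non-adaptive round of experiments, controlled by Pauli pulses. We give a protocol with $r$ rounds and the same kind of control whose total evolution time is $\tO(M^{1/p+1/2-(1-2^{1-r})/(2k)}/\epsilon)$. It tolerates constant state preparation and measurement (SPAM) error. Two rounds give a polynomial improvement, and $\mathcal O(\log\log M)$ rounds give the optimal time. For odd $k$, $2+\lceil\log_2k\rceil$ rounds are enough. We also show that this adaptivity is needed for protocols with Pauli pulses. One round requires time $\Omega(M^{1/p+1/2}/\epsilon)$, even with arbitrary noiseless states and measurements, which closes the $\sqrt M$ gap of Ma et al.\ for such protocols. For $k=2$, the optimal time requires $\Omega(\log\log M)$ rounds.
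\end{abstract}

\tableofcontents

\section{Introduction}

Before a quantum device can be calibrated, or trusted as a simulator, its couplings must be inferred from experiments. The standard measure of cost is the total time for which the system evolves under the unknown Hamiltonian. If each qubit takes part in a bounded number of few-body interactions, time $\tO(1/\epsilon)$ suffices to find every coefficient to within $\epsilon$ \cite{HTFS,BLMT}. With all-to-all interactions the cost grows with the number $M$ of terms, and the question is how fast.

Ma, Flammia, Preskill and Tong \cite{MFPT} used compressed sensing to reach $\ell^p$ error $\epsilon$ in time $\tO(M^{1/p+1/2}/\epsilon)$. All their experiments are chosen in advance, and the only controls during the evolution are Pauli pulses. They left a gap of $\sqrt M$ to their lower bound. For $p=2$, Shin and Tong \cite{ST} narrowed the gap to $M^{1/(2k)}$. We show that, for protocols with Pauli pulses, this last factor is the price of choosing the experiments in advance, and that very little feedback removes it.

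\paragraph{Main results.}
Fix $k\ge2$. The unknown Hamiltonian is $H=\sum_P\mu_PP$ on $n$ qubits. It has at most $M$ nonzero coefficients, each in $[-1,1]$, on unknown Pauli operators of weight at most $k$. A protocol has \emph{$r$ rounds} if its experiments form $r$ batches, each chosen from the outcomes of earlier batches. Throughout, protocols use only Pauli pulses during the evolution (Definition~\ref{def:model}).

\begin{thm*}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:odd}]
For $1\le p\le2$ and $r\ge1$, there is a SPAM-robust $r$-round protocol that learns $\mu$ to $\ell^p$ error $\epsilon$ with $\tO(M)$ experiments and total evolution time
\[
T=\tO\Big(M^{\frac1p+\frac12-\frac{1-2^{1-r}}{2k}}\big/\epsilon\Big).
\]
Time $\tO(M^{1/p+1/2-1/(2k)}/\epsilon)$ is reached with $\lceil\log_2\log_2M\rceil$ rounds, and with $2+\lceil\log_2k\rceil$ rounds if $k$ is odd.
\end{thm*}

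The case $r=1$ is the main theorem of \cite{MFPT}, which we use as our first round. The number of rounds does not depend on $\epsilon$. For $p=2$ the limiting exponent matches the lower bound of \cite{ST}, which allows arbitrary control and adaptivity. For protocols with Pauli pulses it is optimal for every $p\in[1,2]$ (Remark~\ref{rem:adaptive}).

\begin{thm*}[Informal version of Theorems~\ref{thm:one} and~\ref{thm:few}]
For small $\epsilon$, every one-round protocol needs $T=\Omega(M^{1/p+1/2}/\epsilon)$. If $k=2$ and $r\le\frac1{10}\ln\ln M$, every $r$-round protocol needs
\[
T=\Omega\Big(M^{\frac1p+\frac14+\frac12\cdot120^{-r}}\big/\epsilon\Big).
\]
Both bounds allow ancillas and arbitrary noiseless initial states and measurements.
\end{thm*}

So the protocol of \cite{MFPT} is optimal in its class up to logarithms, and two rounds are polynomially stronger than one. For $k=2$, $\Theta(\log\log M)$ rounds are necessary and sufficient to reach the optimal time up to logarithms. For fixed $r\ge2$ and $k=2$, our upper and lower exponents do not match.

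\paragraph{Techniques.}
An experiment of \cite{MFPT} estimates one energy difference. Ours puts about half of the qubits, the \emph{probes}, in superposition and estimates the local field on each of them at once. The obstacle is that the probes dephase one another. We cancel the known part of their interaction in the initial state. We then choose pulses that multiply the signal by $c$ and the remaining interaction between probes by at most $c^2$. One round reduces the error by a factor of order $c$, at a cost proportional to $1/c^2$.

The lower bounds rest on a dichotomy for the qubits of an Ising system under Pauli pulses. If the pulses leave a qubit weakly coupled, its terms have little Fisher information. The other qubits cannot be split into many non-interacting groups, by Bessel's inequality. Unless their couplings are already known, these couplings scramble the state, and any measurement fixed in advance extracts few bits about them.

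\paragraph{Prior work.}
The closest works are \cite{MFPT} and \cite{ST}. Both learn to $\ell^2$ error $\epsilon$ in time $\tO(M/\epsilon)$, the best published bound we know of. The latter uses nearly maximal time steps and proves the lower bound $\Omega(M^{1-1/(2k)}/\epsilon)$. Sparse Hamiltonians of unbounded weight are treated in \cite{Zhao,Hu,Abbas}, and lower bounds on the number of queries or experiments appear in \cite{CLS,Abbas}. A ``round of interaction'' in \cite{CLS} is a single query, whereas our rounds may contain any number of experiments. Adaptivity in state tomography is studied in \cite{CHLLS,CGYZ}.

Several of our ingredients are known. Hamiltonian reshaping is due to \cite{HTFS}, its use with random bases to \cite{MFPT}, and robust phase estimation to \cite{KLY}. Cancelling a current estimate of $H$ appears in \cite{WGFC,DOS,BLMT}. Reading all derivatives at once, with the nonlinearity suppressed by rescaling, is the idea of Jordan's gradient algorithm \cite{Jordan}; see \cite{MS,LWN} for parallel learning of graphs and couplings. Our decoder is a variant of iterative hard thresholding \cite{BD}, and our schedule resembles those for batched bandits \cite{PRCS}. Accessible information is bounded through moments in \cite{DA}, and mutual information through Fisher information in \cite{ALPC}.

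\paragraph{Applications.}
The examples in \cite{MFPT}, the sparse Sachdev--Ye model and power-law interactions, are two-body. Taking $k=2$ and $M=\mathcal O(n^2)$ gives the following improvement on their time $\tO(n^{2/p+1}/\epsilon)$.

\begin{cor}[Two-body Hamiltonians]
Any two-body Hamiltonian on $n$ qubits with coefficients in $[-1,1]$ can be learned to $\ell^p$ error $\epsilon$, $1\le p\le2$, in time $\tO(n^{2/p+3/4}/\epsilon)$ with two rounds, and in time $\tO(n^{2/p+1/2}/\epsilon)$ with $\mathcal O(\log\log n)$ rounds.
\end{cor}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
 & Rounds & Upper bound & Lower bound\\
\midrule
\cite{MFPT,ST} & any & $1$ & $1-\frac1{2k}$\\
\midrule
This work & $1$ & $1$ (from \cite{MFPT}) & $1$\\[2pt]
 & $r$ & $1-\frac1{2k}+\frac1{k2^r}$ & $\frac34+\frac12\cdot120^{-r}$ if $k=2$\\[2pt]
 & $\lceil\log_2\log_2M\rceil$ & $1-\frac1{2k}$ & $1-\frac1{2k}$ (from \cite{ST})\\[2pt]
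 & $2+\lceil\log_2k\rceil$, $k$ odd & $1-\frac1{2k}$ & $1-\frac1{2k}$ (from \cite{ST})\\
\bottomrule
\end{tabular}
\caption{The exponent of $M$ in the total evolution time for $\ell^2$ error.}
\end{table}

\section{Overview}

\paragraph{The Hamiltonian learning protocol.}
The local fields of Section~\ref{sec:fields} are random linear measurements of $\mu$, one for each qubit. Section~\ref{sec:setup} measures them in parallel, and Section~\ref{sec:decode} recovers $\mu$ from them. Qubits that carry many terms need many short experiments, while qubits that carry few need a few long ones. We do not know which qubits are which, so a round includes all time scales and the decoder chooses among them afterwards. The result is Theorem~\ref{thm:refine}: one round reduces the $\ell^2$ error from $R$ to $R'$ in time $\tO(M^{1-1/(2k)}R/R'^2)$. Balancing this cost over the rounds gives the main theorem.

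\paragraph{Lower bounds.}
We take Gaussian Ising couplings and give the learner, after all its experiments, a noisy copy of them as a hint. A successful protocol must supply $\Omega(M)$ nats beyond the hint. Section~\ref{sec:one} bounds what a non-adaptive experiment supplies per unit of time. Section~\ref{sec:few} uses a sequence of sharper hints. It shows that if $j$ rounds have supplied little information at one scale, then $j+1$ rounds supply little at a finer scale.

\section{Notations}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $k$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\tO$ hides such constants and powers of logarithms of $n$, $M$, $1/\delta$ and the accuracy parameters. Entropies are in nats. We assume $M\ge4$ and $\epsilon\le1$.

Let $\cP$ be the set of Pauli operators of weight between $1$ and $k$, so $|\cP|\le(4n)^k$. In expressions such as $i\in P$, $|P|$ and $P\cap A$, we identify $P$ with its support. For $x\in\mathbb R^{\cP}$ put
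\[
\|x\|_{[i]}^2=\sum_{P\ni i}x_P^2,\qquad\text{so that}\qquad\sum_i\|x\|_{[i]}^2\le k\|x\|_2^2 .
\]
A vector is \emph{admissible} if it has at most $M$ nonzero entries, all in $[-1,1]$. Let $[y]$ be obtained from $y$ by keeping its $M$ entries of largest magnitude and clipping them to $[-1,1]$. For admissible $\mu$,
\begin{equation}\label{eq:threshold}
\|[y]-\mu\|_2\le2\max_{|\cS|\le2M}\|(y-\mu)_{\cS}\|_2 .
\end{equation}
Indeed, let $\cS$ consist of the kept entries and the support of $\mu$. Before clipping, $[y]$ is at least as close to $y_{\cS}$ as $\mu$ is, and clipping cannot increase the distance to $\mu$.

\section{Background}

\subsection{Experiments and rounds}

\begin{defn}\label{def:model}
An \emph{experiment} prepares any state of the system and ancillas, evolves forward under $H$ for a total duration $t$, and performs any POVM with finitely many outcomes. The evolution may be interrupted by finitely many instantaneous pulses, each a tensor product of single-qubit Pauli operators. No quantum state is kept between experiments.

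An \emph{$r$-round protocol} runs $r$ finite batches of experiments. Each batch is determined by the protocol's random bits and the outcomes of earlier batches. The \emph{total evolution time} $T$ is the worst-case sum of all durations.
\end{defn}

In the upper bounds we allow SPAM error as in \cite{MFPT}. A noise channel follows the preparation and another precedes the measurement. Their diamond distances from the identity sum to at most $1/20$. They may depend on the intended state and measurement, and they act independently in different runs.

Our first round is the following result, stated for $p=2$.

\begin{thm}[{\cite[Theorem~8]{MFPT}}]\label{thm:mfpt}
There is a SPAM-robust one-round protocol that learns any admissible $\mu$ to $\ell^2$ error $R$ with probability $1-\delta$. It uses $\tO(M)$ experiments, total evolution time $\tO(M/R)$, GHZ states, single-qubit measurements and polynomial-time post-processing.
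\end{thm}

\subsection{Hamiltonian reshaping}

Let $Q$ be a random Pauli operator with any distribution. Divide an evolution of duration $t$ into steps of length $\tau$, and conjugate each step by an independent copy of $Q$. The averaged channel is within diamond distance $4M^2t\tau$ of evolution under $\E[QHQ]$ \cite{Campbell,HTFS,MFPT}. To see this, note that the two channels for one step agree to first order in $\tau$. Both Hamiltonians have norm at most $M$, so each Taylor remainder is at most $2M^2\tau^2$. The errors add over the $t/\tau$ steps.

\subsection{Robust frequency estimation}

Our signals decay after a time that we do not know. The interval method of \cite[Appendix~D]{MFPT} tolerates this, because its intervals are nested. We prove the form we need in Appendix~\ref{app:upper}.

\begin{lem}\label{lem:freq}
Let $|\vartheta|\le\Lambda$ and $t_l=\frac{\pi}{2\Lambda}(3/2)^l$ for $l\ge0$. Given a complex number $w_l$ for each $t_l\le t_{\max}$, one can compute $\hat\vartheta\in[-\Lambda,\Lambda]$ with the following property. For every $0<t^*\le t_{\max}$, if $|w_l-e^{\ii\vartheta t_l}|<1/2$ whenever $t_l\le t^*$, then $|\hat\vartheta-\vartheta|\le\pi/t^*$.
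\end{lem}

\section{The Hamiltonian learning protocol}

\subsection{Local fields}\label{sec:fields}

A \emph{setting} $\omega=(\beta,A,z)$ consists of a basis $\beta\in\{x,y,z\}^n$, a set $A\subseteq[n]$ of probes, and signs $z\in\{\pm1\}^n$. All three are uniform and independent. Let $\cK_\beta$ be the set of Pauli operators whose $j$th factor is $I$ or $\sigma^{\beta_j}$ for every $j$. For $i\in P$ and $x\in\mathbb R^{\cP}$ define the random variables
\[
\chi_{P,i}=\mathbf 1[P\in\cK_\beta]\;\mathbf 1\big[P\cap A=\{i\}\big]\prod_{j\in P\setminus\{i\}}z_j,
\qquad h_i(x)=\sum_{P\ni i}x_P\chi_{P,i}.
\]
We call $h_i(x)$ the \emph{local field} on qubit $i$. Distinct elements of $\cK_\beta$ have distinct supports, so
\begin{equation}\label{eq:orth}
\E[\chi_{P,i}\chi_{P',i}]=6^{-|P|}\,\mathbf 1[P=P'],\qquad
6^{-k}\|x\|_{[i]}^2\le\E\,h_i(x)^2\le\|x\|_{[i]}^2 .
\end{equation}
A few noisy samples of a local field give its size up to a constant factor (Appendix~\ref{app:upper}).

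\begin{lem}\label{lem:norm}
Let $e$ be a random variable, possibly dependent on $\omega$, with $\E e^2\le\eta^2$. From $\mathcal O(\log(2/\delta))$ independent copies of $h_i(x)+e$, and without knowing $\eta$, one can compute $a\ge0$ such that, with probability $1-\delta$,
\[
a\lesssim\|x\|_{[i]}+\eta\qquad\text{and}\qquad\|x\|_{[i]}\lesssim a+\eta .
\]
\end{lem}

\subsection{The experimental setup}\label{sec:setup}

To \emph{flip} qubit $j$ is to apply a fixed Pauli matrix that anticommutes with $\sigma^{\beta_j}$. A \emph{pulse design} is a random pair $(s,\gamma)\in\{\pm1\}\times[-1,1]$. Given a setting, it defines a random Pauli operator $Q$ as follows. Draw $(s,\gamma)$ and flip each probe independently with probability $(1-\gamma)/2$. If $s=-1$, also flip every qubit. Finally multiply by a uniform element of $\cK_\beta$. The last step averages out all terms outside $\cK_\beta$, so
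\[
\E[QHQ]=H_{\rm eff}(\mu),\qquad H_{\rm eff}(x):=\sum_{P\in\cP\cap\cK_\beta}f_Px_PP,\qquad f_P:=\E_{s,\gamma}\big[s^{|P|}\gamma^{|P\cap A|}\big].
\]
To describe the experiment, relabel the Pauli axes of each qubit so that $\sigma^{\beta_j}$ is called $Z_j$. Let $|\omega\rangle$ be the product state in which the probes are in $|+\rangle$ and every other qubit has $Z_j=z_j$.

\begin{defn}[Probe experiment]
Given a setting, a pulse design, an admissible estimate $\hat\mu$ and a time $t$:
\begin{enumerate}
\item prepare $e^{\ii tH_{\rm eff}(\hat\mu)}|\omega\rangle$, using at most $M$ commuting Pauli rotations of weight at most $k$;
\item evolve for time $t$ in $\lceil80M^2t^2\rceil$ equal steps, reshaped by $Q$;
\item measure $X_i$ on every probe, or $Y_i$ on every probe.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:probe}
Fix a pulse design, an admissible $\hat\mu$ and $t_{\max}>0$, and let $\Delta=\mu-\hat\mu$. Draw a setting. Then $\mathrm{polylog}(2+Mt_{\max})$ non-adaptive probe experiments, each of duration at most $t_{\max}$, give numbers $\hat F_1,\dots,\hat F_n$ such that for every $i$,
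\[
\E\Big(\hat F_i-\sum_{P\ni i}f_P\Delta_P\chi_{P,i}\Big)^2\lesssim\frac1{t_{\max}^2}+\E\sum_{P\ni i,\ |P\cap A|\ge2}f_P^2\Delta_P^2 .
\]
\end{lem}

\begin{proof}
If $i\notin A$, output $\hat F_i=0$, which is exact. Fix the setting and a probe $i$. The effective Hamiltonians commute, so the ideal final state is $e^{-\ii tH_{\rm eff}(\Delta)}|\omega\rangle$. Let $v\in\{\pm1\}^n$ be uniform on $A$ and equal to $z$ elsewhere. In the ideal state,
\[
\langle X_i\rangle+\ii\langle Y_i\rangle=\E_v\,e^{2\ii tF(v)},\qquad
F(v)=\sum_{P\in\cP\cap\cK_\beta,\ P\ni i}f_P\Delta_P\prod_{j\in P\setminus\{i\}}v_j .
\]
The mean of $F$ is $\bar F=\sum_{P\ni i}f_P\Delta_P\chi_{P,i}$, and $|\bar F|\le\|\Delta\|_1\le2M$. Let $\zeta^2$ be its variance. The ideal signal is within $2t\zeta$ of $e^{2\ii t\bar F}$. By orthogonality of distinct monomials,
\[
\E_z\zeta^2\le\sum_{P\ni i,\ |P\cap A|\ge2}f_P^2\Delta_P^2 .
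\]

Use the times of Lemma~\ref{lem:freq} with $\Lambda=4M$, and repeat each of the two measurements $\mathcal O(\log(2+Mt_{\max}))$ times. By Hoeffding's inequality, all sample means for qubit $i$ are within $1/20$ of their expectations, except with probability $(2+Mt_{\max})^{-2}$. Reshaping and SPAM each change an expectation by at most $1/20$. So for $t\le1/(8\zeta)$, the empirical signal is within $3\sqrt2/20+1/4<1/2$ of $e^{2\ii t\bar F}$.

Apply Lemma~\ref{lem:freq} with $\vartheta=2\bar F$ and $t^*=\min\{t_{\max},1/(8\zeta)\}$, and set $\hat F_i=\hat\vartheta/2$. Then $|\hat F_i-\bar F|\lesssim1/t_{\max}+\zeta$. In the exceptional event the error is at most $4M$, which adds at most $16/t_{\max}^2$ to the mean square. Now average over the setting.
\end{proof}

\subsection{Recovering the coefficients from local fields}\label{sec:decode}

Call the numbers $d=M,M/2,M/4,\dots$ that are at least $M^{1/k}$ the \emph{levels}. A sample of higher level will come from a longer experiment.

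\begin{thm}\label{thm:decode}
Let $\mu$ be admissible. Let $\eta>0$ and $b_1,\dots,b_n\ge0$ be known numbers with $\sum_{i\in U}b_i^2\le\eta^2$ for every set $U$ of at most $2kM$ qubits. Suppose that for each level $d$ we can draw i.i.d.\ samples $(\omega,y)$, where $\omega$ is a random setting and
\[
\E\big(y_i-h_i(\mu)\big)^2\le b_i^2+\eta^2/d\qquad\text{for all }i .
\]
From $\tO(M/d)$ samples of each level $d$, one can compute in polynomial time an admissible $\nu$ with $\|\nu-\mu\|_2\lesssim\eta$, with probability $1-\delta$. The numbers of samples depend only on $n,M,k,\eta,\delta$.
\end{thm}

The noise may be biased, correlated between qubits, and dependent on the setting.

\begin{proof}
We describe one stage, which uses fresh samples. It starts with an admissible $\nu$ and a number $E\ge\eta$ such that $x=\mu-\nu$ has $\|x\|_2\le E$. Subtracting $h_i(\nu)$ from a sample of level $d$ gives $h_i(x)+e_{i,d}$, where $\E e_{i,d}^2\le b_i^2+\eta^2/d$.

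\emph{Step 1: choose a level for each qubit.} Apply Lemma~\ref{lem:norm} at level $M$ to get numbers $a_i$, and put $u_i^2=a_i^2+b_i^2+E^2/M$. Then
\[
\|x\|_{[i]}^2+b_i^2\lesssim u_i^2\lesssim\|x\|_{[i]}^2+b_i^2+E^2/M ,
\]
and hence
\begin{equation}\label{eq:usum}
\sum_{i\in U}u_i^2\lesssim E^2\qquad\text{whenever }|U|\le2kM .
\end{equation}
Let $d_i$ be the largest level with $d_iu_i^2\le E^2$, or the smallest level if there is none. We have
\begin{equation}\label{eq:level}
1/d_i\le2u_i^2/E^2,\qquad d_iu_i^2\le E^2+2M^{1/k}u_i^2 .
\end{equation}
If $d_i=M$, the first inequality follows from $u_i^2\ge E^2/M$. Otherwise it holds because the level $2d_i$ was rejected. The second holds because the smallest level is below $2M^{1/k}$.

\emph{Step 2: estimate each coefficient through one qubit.} For $P\in\cP$, let $i=i(P)$ minimize $u_i$ over $i\in P$. By \eqref{eq:orth}, the variable $6^{|P|}\chi_{P,i}\,(h_i(x)+e_{i,d_i})$ has mean $x_P+\varrho_P$, where
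\[
\varrho_P=6^{|P|}\,\E[\chi_{P,i}\,e_{i,d_i}] .
\]
Its second moment is $\lesssim\|x\|_{[i]}^2+b_i^2+\eta^2/d_i\lesssim u_i^2$, by \eqref{eq:level} and $\eta\le E$.

Let $L$ be a constant to be fixed. At each level $d$, take logarithmically many groups of $\lceil LM/d\rceil$ new samples. Let $\tilde x_P$ be the median of the group means of this variable at level $d_i$. By Chebyshev's and Hoeffding's inequalities and a union bound over $\cP$, with high probability
\begin{equation}\label{eq:fluct}
(\tilde x_P-x_P-\varrho_P)^2\lesssim\frac{d_iu_i^2}{LM}\le\frac{E^2+2M^{1/k}u_{i(P)}^2}{LM}\qquad\text{for all }P .
\end{equation}

\emph{Step 3: add up the errors.} Let $\cS\subseteq\cP$ be any set of at most $2M$ operators, and let $U$ be the union of their supports. For fixed $i$, the variables $6^{|P|/2}\chi_{P,i}$ are orthonormal. Bessel's inequality, \eqref{eq:level} and \eqref{eq:usum} give
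\[
\sum_{P\in\cS}\varrho_P^2\le6^k\sum_{i\in U}\big(b_i^2+\eta^2/d_i\big)\lesssim\eta^2 .
\]
For the fluctuations we use a count in the spirit of \cite{CN}. Let $N(w)$ be the number of $i\in U$ with $u_i^2>w$. If $P\in\cS$ has $u_{i(P)}^2>w$, then $P$ is supported on these qubits. The number of such $P$ is at most
\[
\min\{2M,(4N(w))^k\}\le4(2M)^{1-1/k}N(w).
\]
Integrating over $w\ge0$ gives
\[
\sum_{P\in\cS}u_{i(P)}^2\le4(2M)^{1-1/k}\sum_{i\in U}u_i^2\lesssim M^{1-1/k}E^2 .
\]
So the right side of \eqref{eq:fluct}, summed over $\cS$, is $\lesssim E^2/L$.

These bounds hold for every $\cS$ at once. By \eqref{eq:threshold},
\[
\big\|[\nu+\tilde x]-\mu\big\|_2\le C_1\big(\eta+E/\sqrt L\big),
\]
where $C_1\ge1$ depends only on $k$. Take $L=16C_1^2$. If $E\ge4C_1\eta$, the new error is at most $E/2$.

Start from $\nu=0$ and $E=\sqrt M$, and halve $E$ at each stage until $E<4C_1\eta$. There are $\mathcal O(\log(2+M/\eta))$ stages, a number known in advance. A union bound over stages and qubits completes the proof.
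\end{proof}

\subsection{Learning in $r$ rounds}

\begin{thm}[One round of refinement]\label{thm:refine}
Suppose we know an admissible $\hat\mu$ and a bound $R\ge\|\mu-\hat\mu\|_2$. For any $0<R'\le R$, one round of probe experiments gives an admissible estimate with $\ell^2$ error at most $R'$, with probability $1-\delta$. It uses $\tO(M^{1-1/k})$ experiments and total evolution time $\tO(M^{1-1/(2k)}R/R'^2)$.
\end{thm}

\begin{proof}
Let $c=c_0R'/R$, where $c_0\le1$ is a small constant. The implied constants in the error bounds below do not depend on $c_0$. Use the design $(s,\gamma)=(1,c)$, for which $f_P=c^{|P\cap A|}$. To draw a sample of level $d$, apply Lemma~\ref{lem:probe} with $t_{\max}=\sqrt d/(c^2R)$ and set $y_i=h_i(\hat\mu)+\hat F_i/c$. With $\Delta=\mu-\hat\mu$,
\begin{equation}\label{eq:sample}
\E\big(y_i-h_i(\mu)\big)^2\lesssim c^2\|\Delta\|_{[i]}^2+c^2R^2/d .
\end{equation}

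Theorem~\ref{thm:decode} needs a known bound on the first term. Apply Lemma~\ref{lem:norm} to $y_i-h_i(\hat\mu)$, a noisy copy of $h_i(\Delta)$, using a separate set of samples of level $M$. If $c_0$ is small, the noise term $c\|\Delta\|_{[i]}$ can be absorbed. We obtain numbers $a_i$ with
\begin{equation}\label{eq:calibrate}
\|\Delta\|_{[i]}\lesssim a_i+R/\sqrt M\lesssim\|\Delta\|_{[i]}+R/\sqrt M\qquad\text{for all }i .
\end{equation}
Take $b_i=Cc\,(a_i+R/\sqrt M)$ and $\eta=C'cR$ with suitable constants $C,C'$. By \eqref{eq:sample}, \eqref{eq:calibrate} and $\sum_i\|\Delta\|_{[i]}^2\le kR^2$, the hypotheses of Theorem~\ref{thm:decode} hold. Its output has error $\lesssim cR=c_0R'$, which is at most $R'$ for small $c_0$.

The numbers $a_i$ enter only the post-processing, so all experiments belong to one round. Their number is $\sum_d\tO(M/d)=\tO(M^{1-1/k})$. Their total duration is
\[
\sum_d\tO\Big(\frac Md\cdot\frac{\sqrt d}{c^2R}\Big)=\tO\Big(\frac{M^{1-1/(2k)}}{c^2R}\Big).\qedhere
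\]
\end{proof}

\begin{thm}[Learning a $k$-body Hamiltonian in $r$ rounds]\label{thm:main}
Let $r\ge1$ and $1\le p\le2$, and let the SPAM error be at most $1/20$. There is an $r$-round protocol that, for every admissible $\mu$, outputs $\hat\mu$ with $\|\hat\mu-\mu\|_p\le\epsilon$ with probability $1-\delta$. It uses $\tO(M)$ experiments, no ancillas, single-qubit measurements, polynomial-time post-processing, and total evolution time
\[
T=\tO\Big(M^{\frac1p+\frac12-\frac{1-2^{1-r}}{2k}}\big/\epsilon\Big).
\]
\end{thm}

\begin{proof}
We may assume $r\le\lceil\log_2\log_2M\rceil$, since at that value $M^{1/(k2^r)}\le2$. Put
\[
G=M^{1/(2k)},\qquad\epsilon_2=\epsilon\,(2M)^{1/2-1/p},\qquad R_j=\epsilon_2\,G^{2^{1-j}-2^{1-r}}\quad(1\le j\le r).
\]
Allow each round failure probability $\delta/r$. In round one, Theorem~\ref{thm:mfpt} with accuracy $R_1/2$ and \eqref{eq:threshold} give an admissible estimate with error at most $R_1$. In round $j\ge2$, Theorem~\ref{thm:refine} reduces the error from $R_{j-1}$ to $R_j$. All rounds have the same cost up to logarithms, because
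\[
\frac M{R_1}=\frac MG\cdot\frac{R_{j-1}}{R_j^2}=\frac{M\,G^{2^{1-r}-1}}{\epsilon_2}.
\]
The final error vector has at most $2M$ nonzero entries and $\ell^2$ norm at most $R_r=\epsilon_2$. By H\"older's inequality its $\ell^p$ norm is at most $\epsilon$.
\end{proof}

\subsection{A constant number of rounds for odd $k$}

Flipping every qubit reverses the sign of the terms of odd weight in $\cK_\beta$. This lets us cancel their contribution to the dephasing without knowing them.

\begin{thm}\label{thm:odd}
If $k\ge3$ is odd, the conclusion of Theorem~\ref{thm:main} holds with $2+\lceil\log_2k\rceil$ rounds and $T=\tO(M^{1/p+1/2-1/(2k)}/\epsilon)$.
\end{thm}

\begin{proof}
Split $\mu=\mu^{\rm e}+\mu^{\rm o}$ by the parity of the weight. Let $R$ be a small constant multiple of $\epsilon M^{1/2-1/p}$.

\emph{The even part.} Use the design with $s$ uniform and $\gamma=c$. It has $f_P=0$ for odd $|P|$ and $f_P=c^{|P\cap A|}$ for even $|P|$. The vector $\mu^{\rm e}$ is $(k-1)$-body. So the proofs of Theorems~\ref{thm:refine} and~\ref{thm:main} apply to $\mu^{\rm e}$ with $k-1$ in place of $k$, if we discard the odd entries of every estimate. For $r_0=1+\lceil\log_2k\rceil$,
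\[
\frac{1-2^{1-r_0}}{2(k-1)}\ge\frac{1-1/k}{2(k-1)}=\frac1{2k}.
\]
Thus $r_0$ rounds and time $\tO(M^{1-1/(2k)}/R)$ give an admissible $\hat\mu^{\rm e}$ such that $\Delta^{\rm e}=\mu^{\rm e}-\hat\mu^{\rm e}$ has $\|\Delta^{\rm e}\|_2\le R$.

\emph{The odd part.} Fix distinct $\gamma_0,\dots,\gamma_k\in[-1,1]$. Solve the Vandermonde system $\sum_lw_l\gamma_l^j=\mathbf 1[j=1]$ for $0\le j\le k$, and put $w=\sum_l|w_l|$. Use the design that takes the value $(\operatorname{sign}w_l,\gamma_l)$ with probability $|w_l|/w$. For odd $|P|$ it has $f_P=\mathbf 1[|P\cap A|=1]/w$, and for even $|P|$ it has $|f_P|\le1$.

Apply Lemma~\ref{lem:probe} with $\hat\mu=\hat\mu^{\rm e}$ and $t_{\max}=\sqrt d/R$. The quantity it estimates is $h_i(\mu^{\rm o})/w+(\E\gamma)\,h_i(\Delta^{\rm e})$, and only even terms appear in its error bound. So $y_i=w\hat F_i$ satisfies
\[
\E\big(y_i-h_i(\mu^{\rm o})\big)^2\lesssim\|\Delta^{\rm e}\|_{[i]}^2+R^2/d .
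\]
In the same round, use the even design with $c=c_0$ to obtain \eqref{eq:calibrate} for $\Delta^{\rm e}$. This takes time $\tO(\sqrt M/R)$. Theorem~\ref{thm:decode} now applies to $\mu^{\rm o}$ with $b_i\asymp a_i+R/\sqrt M$ and $\eta\asymp R$. It gives error $\lesssim R$ in time $\tO(M^{1-1/(2k)}/R)$.

The sum of the two estimates differs from $\mu$ in at most $3M$ entries, so H\"older's inequality finishes the proof.
\end{proof}

\section{Lower bounds}

In this section $1\le p\le\infty$, $\epsilon\le M^{-3}$, and $M\le|\cP|$ exceeds a constant depending on $k$. There is no SPAM error. A protocol \emph{succeeds} if, for every admissible $\mu$, it reaches $\ell^p$ error at most $\epsilon$ with probability at least $2/3$.

\begin{thm}\label{thm:one}
For every $k\ge2$, a successful one-round protocol has $T\gtrsim M^{1/p+1/2}/\epsilon$.
\end{thm}

\begin{thm}\label{thm:few}
If $k=2$ and $1\le r\le\frac1{10}\ln\ln M$, a successful $r$-round protocol has
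\[
T\gtrsim M^{\frac1p+\frac14+\frac12\cdot120^{-r}}/\epsilon .
\]
\end{thm}

In this range $120^r\le\sqrt{\ln M}$. The bound therefore exceeds $M^{1/p+1/4}/\epsilon$ by a factor of at least $\exp(\frac12\sqrt{\ln M})$, which grows faster than any power of $\log M$.

\subsection{The hard instances}

Let $m=\lfloor M^{1/k}/4\rfloor\le n$. Let $\cE$ be the family of subsets of $[m]$ of size $2$ or $k$, and put $D=|\cE|$. Then $D\le m^k\le M$ and $D\asymp M$. We take
\[
H=\sum_{S\in\cE}\mu_SZ_S,\qquad Z_S=\prod_{i\in S}Z_i,\qquad\mu\sim N(0,\sigma_0^2I),\quad\sigma_0\le1/M .
\]
By Chebyshev's inequality, $\mu$ is admissible with probability at least $5/6$. So we may fix the random bits of a successful protocol in such a way that its error is at most $\epsilon$ with probability at least $1/2$. Let $W$ be the list of all its outcomes.

A \emph{hint of width} $\sigma\le\sigma_0$ is $\theta=\mu+\sigma g$, where $g$ is a standard Gaussian vector independent of $(\mu,W)$. Given $\theta$, the coordinates of $\mu$ are independent Gaussians with a common variance in $[\sigma^2/2,\sigma^2]$.

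\begin{lem}\label{lem:fano}
If $\theta$ has width $\sigma_*:=10\epsilon D^{-1/p}\le\sigma_0$, then $I(\mu;W\mid\theta)\ge D/3$.
\end{lem}

\begin{proof}
An $\ell^p$ ball of radius $\epsilon$ lies in an $\ell^1$ ball of radius $D^{1-1/p}\epsilon$, which has volume at most $(2e\epsilon D^{-1/p})^D$. The density of $\mu$ given $\theta$ is at most $(\pi\sigma_*^2)^{-D/2}$. If $\mu$ and $W$ were independent given $\theta$, the success probability would thus be at most $(2e/(10\sqrt\pi))^D\le e^{-D}$. Data processing for relative entropy gives $I(\mu;W\mid\theta)\ge D/2-\ln2$.
\end{proof}

We next put an experiment of duration $t$ in a normal form. Purify its initial state and refine its POVM to rank one; the protocol can ignore the extra data. Commute all pulses to the end and absorb them into the POVM. This changes only the signs of the $Z_i$. So there are functions $s_i:[0,1]\to\{\pm1\}$ such that the outcome distribution is
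\[
\pp_\mu(y)=|\langle\phi_y|U_\mu|\psi\rangle|^2,\qquad
U_\mu=\exp\Big(-\ii t\sum_{S\in\cE}C_S\mu_SZ_S\Big),\qquad
C_S=\int_0^1\prod_{i\in S}s_i(u)\,du,
\]
with $\sum_y|\phi_y\rangle\langle\phi_y|=I$. The numbers $C_{ij}=\langle s_i,s_j\rangle$, with $C_{ii}=1$, form a Gram matrix. We write $\mathbf C_V$ for its restriction to $V\subseteq[m]$. The \emph{strength} of qubit $i$ is $\rho_i=\sum_{S\in\cE,\,S\ni i}C_S^2$.

For $x\in\{\pm1\}^V$, let $\Pi_x$ project onto $Z_i=x_i$ for all $i\in V$. Dephasing the qubits of $V$ gives the outcome distribution
\[
\pp^V_\mu(y)=\sum_x|\langle\phi_y|\Pi_xU_\mu|\psi\rangle|^2 ,
\]
which does not depend on the coefficients $\mu_S$ with $S\subseteq V$. To compare it with $\pp_\mu$, we use tuples $X=(x^1,\dots,x^\ell)$ of vectors in $\{\pm1\}^V$. Let $\mathbf D_x$ be the diagonal matrix with diagonal $x$, and define
\[
B(X)=\sum_{l=1}^\ell\mathbf D_{x^l}\mathbf C_V\mathbf D_{x^l},\qquad
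\Xi(\ell,a)=\max_X\sum_{X'}\exp\Big(-\frac a4\|B(X)-B(X')\|_F^2\Big).
\]

\begin{lem}\label{lem:moment}
Let $\mu$ have independent Gaussian coordinates with any means and variance $v$. For every integer $\ell\ge2$ and $0\le a\le vt^2$,
\[
\E\exp\big((\ell-1)\,\KL(\pp_\mu\|\pp_\mu^V)\big)\le\Xi(\ell,a).
\]
\end{lem}

\begin{proof}
By Jensen's inequality, the exponential is at most $\sum_y\pp_\mu(y)^\ell\,\pp^V_\mu(y)^{1-\ell}$. Fix $y$ and all $\mu_S$ with $S\not\subseteq V$. The amplitude of $y$ is $\sum_xc_xe^{-\ii\Phi(x)}$, where the $c_x$ are now fixed and
\[
\Phi(x)=t\sum_{S\in\cE,\ S\subseteq V}C_S\mu_S\prod_{i\in S}x_i,\qquad\sum_x|c_x|^2=\pp^V_\mu(y).
\]
Write $c_X=\prod_lc_{x^l}$ and $\Phi(X)=\sum_l\Phi(x^l)$. The variable $\Phi(X)-\Phi(X')$ is Gaussian. The sets of size two alone contribute $\frac12vt^2\|B(X)-B(X')\|_F^2$ to its variance. Hence
\[
\E\,\pp_\mu(y)^\ell\le\sum_{X,X'}|c_X||c_{X'}|\,e^{-\frac a4\|B(X)-B(X')\|_F^2}\le\Xi(\ell,a)\,\pp^V_\mu(y)^\ell ,
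\]
where we used $|c_X||c_{X'}|\le(|c_X|^2+|c_{X'}|^2)/2$. Multiply by $\pp^V_\mu(y)^{1-\ell}$ and sum over $y$.
\end{proof}

We will also use a standard fact. Let $O$ be side information that determines a batch of experiments. Suppose that, given $(\mu,O)$, their outcomes $Y=(Y_e)$ are independent with laws $\pp^e_\mu$. For any distributions $\qq^e$ determined by $O$,
\begin{equation}\label{eq:var}
I(\mu;Y\mid O)\le\E\sum_e\KL(\pp^e_\mu\|\qq^e).
\end{equation}

\subsection{Lower bound for one round}\label{sec:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $\sigma_0=1/M$ and a hint of width $\sigma=\sigma_*$. Then $\sigma_0/\sigma\ge M^2/10\ge m^{(k+3)/2}$. Consider one experiment, with duration $t$ and outcome $Y$, and put $\xi=\sigma tm^{k/2}$. We claim that
\begin{equation}\label{eq:claim}
I(\mu;Y\mid\theta)\le9\xi .
\end{equation}
The outcomes of the round are independent given $\mu$, so the claim implies $I(\mu;W\mid\theta)\le9\sigma Tm^{k/2}$. Lemma~\ref{lem:fano} then gives $T\ge D/(27\sigma m^{k/2})\asymp M^{1/p+1/2}/\epsilon$.

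\emph{Weakly coupled qubits.} For any $\cL\subseteq\cE$,
\begin{equation}\label{eq:lsi}
I(\mu_{\cL};Y\mid\theta)\le I(\mu_{\cL};Y\mid\theta,\mu_{\cE\setminus\cL})\le2\sigma^2t^2\sum_{S\in\cL}C_S^2 .
\end{equation}
The first inequality holds because the coordinates of $\mu$ are independent given $\theta$. For the second, fix the conditioning and let $F_y=\langle\phi_y|U_\mu|\psi\rangle$. The mutual information is $\sum_y\operatorname{Ent}(|F_y|^2)$, where $\operatorname{Ent}(f)=\E[f\ln f]-\E f\ln\E f$. The Gaussian log-Sobolev inequality \cite{Gross} gives $\operatorname{Ent}(|F_y|^2)\le2\sigma^2\sum_{S\in\cL}\E|\partial F_y/\partial\mu_S|^2$. Finally, $\sum_y|\partial F_y/\partial\mu_S|^2=t^2C_S^2$.

If $\xi\le1$, taking $\cL=\cE$ gives the bound $2\xi^2$, which proves \eqref{eq:claim}. So assume $\xi>1$, and let
\[
V=\{i:\rho_i>m^{k-1}/\xi\},\qquad\cL=\{S\in\cE:S\not\subseteq V\}.
\]
Then $\sum_{S\in\cL}C_S^2\le m^k/\xi$, so \eqref{eq:lsi} is at most $2\xi$. Apply the chain rule, and then \eqref{eq:var} with $O=(\theta,\mu_{\cL})$:
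\[
I(\mu;Y\mid\theta)\le2\xi+\E\,\KL(\pp_\mu\|\pp_\mu^V)\le2\xi+\ln\Xi(2,m^3).
\]
The last step uses Jensen's inequality and Lemma~\ref{lem:moment} with $v=\sigma_0^2$, noting that $\sigma_0^2t^2\ge m^3\xi^2$. We may use this large variance because the experiment was chosen independently of $\mu$.

\emph{Strongly coupled qubits.} Join distinct $i,j\in V$ by an edge if $|C_{ij}|\ge1/m$. Let $A$ be an independent set of this graph. The Gram matrix of $(s_i)_{i\in A}$ has norm at most $2$, so $\sum_{i\in A}\langle s_i,f\rangle^2\le2$ for every unit vector $f\in L^2[0,1]$. Apply this to $f=\prod_{j\in S'}s_j$ for each $S'\subseteq[m]$ of size $1$ or $k-1$. There are at most $m^{k-1}$ such sets, so $\sum_{i\in A}\rho_i\le2m^{k-1}$ and $|A|\le2\xi$. In particular, every induced subgraph has at most $2\xi$ components.

Now fix $X=(x^1,x^2)$, so that $B(X)_{ij}=C_{ij}(x^1_ix^1_j+x^2_ix^2_j)$. If $B(X')$ differs from $B(X)$ on some edge, then $\|B(X)-B(X')\|_F^2\ge8/m^2$. All such $X'$ together contribute at most $4^me^{-2m}\le1$ to $\Xi(2,m^3)$.

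Suppose instead that they agree on every edge. Split $V$ into two parts according to the sign of $x_i^1x_i^2$. On an edge within a part, $x^1_ix^1_j+x^2_ix^2_j=\pm2$. So the two entries of $X'$ at $i$ determine its two entries at $j$. The parts have at most $4\xi$ components in total, which leaves at most $4^{4\xi}$ choices of $X'$. Therefore $\ln\Xi(2,m^3)\le\ln(1+4^{4\xi})\le7\xi$, and \eqref{eq:claim} follows.
\end{proof}

\subsection{Lower bound for few rounds}\label{sec:few}

After the first round, the law of $\mu$ given the outcomes is no longer Gaussian. Two lemmas, proved in Appendix~\ref{app:lower}, handle this. The first replaces \eqref{eq:lsi}. It averages over the noise in the hint and holds for every fixed $\mu$. Let $\varphi(x)=x\ln(e/x)$ for $0\le x\le1$, and $\varphi(x)=1$ for $x\ge1$.

\begin{lem}\label{lem:hint}
Fix an experiment and $\sigma>0$. Put $\theta=\mu+\sigma g$ and $\nu_V=\sigma^2t^2\sum_{S\in\cE,\,S\not\subseteq V}C_S^2$. In each case below there is a family of distributions $\qq_\theta$, indexed by $\theta$ alone, for which the bound holds for every $\mu$.
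\begin{enumerate}
\item[(i)] $\E_g\KL(\pp_\mu\|\qq_\theta)\le m\,\varphi(k\nu_\emptyset/m)$.
\item[(ii)] Given $V$ and $0<\alpha\le1$: $\ \E_g\KL(\pp_\mu\|\qq_\theta)\le\KL(\pp_\mu\|\pp_\mu^V)+\alpha m+\alpha^{-k}\nu_V$.
\end{enumerate}
\end{lem}

The second controls moments of order nearly $m$. This is high enough to survive conditioning on nearly $m^2$ nats of earlier data.

\begin{lem}\label{lem:count}
Let $k=2$, $0<\kappa\le1$ and $2\le\ell\le\kappa^7m$. If $\rho_i\ge\kappa m$ for all $i\in V$, then
\[
\ln\Xi\big(\ell,\,8/(\kappa^4m)\big)\lesssim\ell\kappa m\ln m .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
For $0\le j\le r$, put $\lambda_j=m^{120^{-j}}$ and $\sigma_j=\sigma_*\lambda_j/\lambda_r$. This defines the prior width $\sigma_0\le10m\epsilon\le1/M$. The bound on $r$ gives $\ln\lambda_r\gtrsim\sqrt{\ln M}$, so all $\lambda_j\ge2$. It suffices to derive a contradiction from
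\[
T\le\lambda_r\sqrt m/\sigma_*,\qquad\text{that is,}\qquad\sigma_jT\le\lambda_j\sqrt m\ \text{ for all }j .
\]

Let $\theta_j$ be a hint of width $\sigma_j$, where $\theta_j$ is obtained from $\theta_{j+1}$ by adding independent Gaussian noise. Let $W_j$ be the outcomes of the first $j$ rounds, and put $J_j=I(\mu;W_j\mid\theta_j)$. Then $J_0=0$.

Fix $j<r$ and write $\lambda=\lambda_{j+1}$, so that $\lambda_j=\lambda^{120}\le m$. The variables $W_j,\mu,\theta_{j+1},\theta_j$ form a Markov chain in this order, so $I(\mu;W_j\mid\theta_{j+1})\le J_j$. By the chain rule and \eqref{eq:var},
\begin{equation}\label{eq:step}
J_{j+1}\le J_j+\E\sum_e\KL(\pp^e_\mu\|\qq^e).
\end{equation}
Here $e$ runs over round $j+1$, and $\qq^e$ may depend on $(W_j,\theta_{j+1})$. The noise in $\theta_{j+1}$ is independent of $(\mu,W_j)$, so Lemma~\ref{lem:hint} applies to each $e$ with $\sigma=\sigma_{j+1}$. Put $\xi_e=\sigma_{j+1}t_e\sqrt m$, so that $\sum_e\xi_e\le\lambda m$. We treat three ranges of $\xi_e$.

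\emph{Short experiments: $\xi_e\le\lambda^{-2}$.} Here $2\nu_\emptyset/m\le\xi_e^2$. By Lemma~\ref{lem:hint}(i), the contribution of $e$ is at most
\[
m\,\xi_e^2\ln(e/\xi_e^2)\le m\,\xi_e\lambda^{-2}(1+4\ln\lambda).
\]
The total is $\lesssim m^2\ln m/\lambda$.

\emph{Long experiments: $\xi_e\ge\lambda^2$.} There are at most $m/\lambda$ of these. Take $\qq^e=\pp_\mu^{[m]}$, which does not depend on $\mu$. By Cauchy--Schwarz, $\pp_\mu\le2^m\pp^{[m]}_\mu$. The total is at most $m^2/\lambda$.

\emph{The remaining experiments.} There are at most $\lambda^3m$ of these. For each, let $\kappa=\lambda^{-16}$ and $V=\{i:\rho_i\ge\kappa m\}$. Then $\nu_V\le\xi_e^2\kappa m\le\lambda^{-12}m$. Lemma~\ref{lem:hint}(ii) with $\alpha=\lambda^{-4}$ bounds the contribution by
\[
\KL(\pp_\mu\|\pp^V_\mu)+2\lambda^{-4}m .
\]
To average the first term, condition on $(W_j,\theta_j)$, which fixes the experiment. Let $\Gamma'$ be the law of $\mu$ given $(W_j,\theta_j)$, and $\Gamma$ its law given $\theta_j$ alone. Then $\E\,\KL(\Gamma'\|\Gamma)=J_j$. The law $\Gamma$ is Gaussian with variance $v\ge\sigma_j^2/2$. Since $\sigma_j=\lambda^{119}\sigma_{j+1}$,
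\[
vt_e^2\ge\frac{\lambda^{238}\xi_e^2}{2m}\ge\frac{\lambda^{234}}{2m}\ge\frac8{\kappa^4m}.
\]
Take $\ell=\lfloor\kappa^7m\rfloor$. As $\kappa^7m\ge\lambda^8$, we have $\ell-1\ge\lambda^{-112}m/2$. The Donsker--Varadhan inequality states that $\E_{\Gamma'}f\le\KL(\Gamma'\|\Gamma)+\ln\E_\Gamma e^f$. With Lemmas~\ref{lem:moment} and~\ref{lem:count} it gives
\[
\E_{\Gamma'}\KL(\pp_\mu\|\pp^V_\mu)\le\frac{2\lambda^{112}}m\,\KL(\Gamma'\|\Gamma)+\mathcal O(\kappa m\ln m).
\]
So these experiments contribute at most $2\lambda^{115}J_j+\mathcal O(m^2\ln m/\lambda)$ in total.

\emph{The recursion.} By \eqref{eq:step}, there is an absolute constant $C_0$ with
\[
J_{j+1}\le3\lambda^{115}J_j+C_0m^2\ln m/\lambda .
\]
Since $\lambda_j=\lambda^{120}$ and $\lambda\ge2$, induction gives $J_j\le2C_0m^2\ln m/\lambda_j$ for all $j$. As $\lambda_r/\ln m\to\infty$, we get $J_r<D/3$ for large $M$. This contradicts Lemma~\ref{lem:fano}.
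\end{proof}

\begin{rem}\label{rem:adaptive}
For any $k$ and any number of rounds, take $\sigma_0=1/M$ and apply \eqref{eq:var} and Lemma~\ref{lem:hint}(i) to every experiment. Since $\varphi(x)\le2\sqrt x$, we get $I(\mu;W\mid\theta)\le2\sigma_*T\sqrt{kmD}$. Lemma~\ref{lem:fano} then gives $T\gtrsim M^{1/p+1/2-1/(2k)}/\epsilon$. For $p=2$ this is a special case of \cite[Theorem~10]{ST}.
\end{rem}

\section{Discussion}

For protocols with Pauli pulses and $1\le p\le2$, the exponent of $M$ is now known at both ends of the scale of adaptivity. It is $1/p+1/2$ with one round, and smaller by $1/(2k)$ with $\mathcal O(\log\log M)$ rounds or more. For $k=2$ the excess in the exponent after $r$ rounds lies between $\frac12\cdot120^{-r}$ and $\frac12\cdot2^{-r}$. We have not determined its exact value. For even $k\ge4$ we do not know whether a constant number of rounds suffices. Our argument would need a version of Lemma~\ref{lem:count} for moments of order nearly $m^{k-1}$.

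Our lower bounds use the fact that Pauli pulses keep an Ising Hamiltonian diagonal, and they do not cover more general control. Our protocol has two costs beyond its extra rounds. Its initial states need up to $M$ gates, where \cite{MFPT} needs only GHZ states. Its pulse interval is $\epsilon/\mathrm{poly}(M)$, with a larger power of $M$ than in \cite{MFPT}. It would be useful to combine our evolution time with the long time steps of \cite{ST}.

\appendix

\section{Technical lemmas for the protocol}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Let $I_0=[-\Lambda,\Lambda]$. Suppose $I_l$ has length $\pi/t_l$ and midpoint $o$, and $t_l\le t_{\max}$. Let $I_{l+1}$ be its left two thirds if $\operatorname{Im}(e^{-\ii ot_l}w_l)\le0$, and its right two thirds otherwise. Output any point of the last interval.

Suppose $\vartheta\in I_l$ and $|w_l-e^{\ii\vartheta t_l}|<1/2$. Then $|\vartheta-o|t_l\le\pi/2$. In the first case $\sin((\vartheta-o)t_l)<1/2$, so $\vartheta-o<|I_l|/6$ and $\vartheta\in I_{l+1}$. The second case is symmetric. Hence $\vartheta\in I_{l^*}$, where $l^*$ is the first index with $t_{l^*}>t^*$. The intervals are nested, so $\hat\vartheta\in I_{l^*}$ too, and $|I_{l^*}|\le\pi/t^*$.
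\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Write $h=h_i(x)$ and $u=\|x\|_{[i]}$. Given $(\beta,A)$, $h$ is a polynomial of degree less than $k$ in $z$, with $\E_zh^2\le u^2$. Bonami's inequality \cite[Chapter~9]{OD} gives $\E h^4\le9^ku^4$. By \eqref{eq:orth} and the Paley--Zygmund inequality,
\[
\Pr\big[h^2\ge6^{-k}u^2/2\big]\ge4q,\qquad q:=324^{-k}/16 .
\]
Combining this with Markov's inequality for $e^2$ and for $(h+e)^2$,
\[
\Pr\Big[|h+e|\ge\frac{6^{-k/2}u}{\sqrt2}-\frac\eta{\sqrt q}\Big]\ge3q,\qquad
\Pr\Big[|h+e|>\frac{u+\eta}{\sqrt q}\Big]\le q .
\]
Let $a$ be the empirical $(1-2q)$-quantile of $|h+e|$. By Hoeffding's inequality, $\mathcal O(q^{-2}\log(2/\delta))$ samples place $a$ between the two thresholds with probability $1-\delta$.
\end{proof}

\section{Technical lemmas for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:hint}]
Take $V=\emptyset$ in part (i). Below, sums over $S$ run over the sets of $\cE$ not contained in $V$. Define the diagonal unitary
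\[
G=\exp\Big(\ii\sigma t\sum_SC_Sg_SZ_S\Big)=\sum_{R\subseteq[m]}\hat G_RZ_R .
\]
For $x,z\in\{\pm1\}^m$, write $z^S=\prod_{i\in S}z_i$, and let $xz$ be the entrywise product. The diagonal entries of $G$ satisfy
\[
\E_g\big[G(x)\overline{G(xz)}\big]=\exp\Big(-\sigma^2t^2\sum_SC_S^2(1-z^S)\Big)=\E\,z^{\mathbf R}.
\]
Here the random set $\mathbf R$ is the symmetric difference of $N_S$ copies of each $S$, and the $N_S$ are independent Poisson variables with means $\sigma^2t^2C_S^2$. Let $w$ be the law of $\mathbf R$. The identity shows that
\[
\E_g|\hat G_R|^2=w_R,\qquad\mathcal N(\cdot):=\E_g[G\,\cdot\,G^\dagger]=\sum_Rw_RZ_R\,\cdot\,Z_R .
\]
Also $|\mathbf R|\le kN$, where $N=\sum_SN_S$ is Poisson with mean $\nu_V$.

(i) Here $U_\mu=U_\theta G$. Put $\varsigma=\mathcal N(|\psi\rangle\langle\psi|)$, and let $\qq_\theta$ be the outcome distribution on $U_\theta\varsigma U_\theta^\dagger$. Monotonicity of quantum relative entropy gives
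\[
\KL(\pp_\mu\|\qq_\theta)\le-\langle\psi|G^\dagger(\ln\varsigma)G|\psi\rangle .
\]
The average over $g$ is the von Neumann entropy of $\varsigma$, which is at most the Shannon entropy of $w$. The binary entropy is at most $\varphi$, and $\varphi$ is concave and nondecreasing. By subadditivity, the entropy of $w$ is at most $\sum_i\varphi(\Pr[i\in\mathbf R])\le m\,\varphi(k\nu_\emptyset/m)$.

(ii) The unitaries $U_\mu$ and $GU_\theta$ differ only in the terms contained in $V$. Hence
\[
\pp^V_\mu(y)=\sum_x|\langle\phi_y|\Pi_xGU_\theta|\psi\rangle|^2 .
\]
Define the probability weights $w'_R=\alpha^{|R|}(1+\alpha)^{-m}$, and let
\[
\qq_\theta(y)=\sum_Rw'_R\sum_x|\langle\phi_y|\Pi_xZ_RU_\theta|\psi\rangle|^2 .
\]
By Cauchy--Schwarz, $\pp^V_\mu\le K\qq_\theta$ with $K=\sum_R|\hat G_R|^2/w'_R$. So $\KL(\pp_\mu\|\qq_\theta)\le\KL(\pp_\mu\|\pp^V_\mu)+\ln K$. Finally,
\[
\E_g\ln K\le\ln\E_gK\le\alpha m+\ln\E\,\alpha^{-kN}\le\alpha m+\alpha^{-k}\nu_V .\qedhere
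\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $X$. The matrix $B=B(X)$ is positive semidefinite with trace at most $\ell m$. Let $\mathsf P$ project onto its eigenvectors with eigenvalue above $\ell/\kappa^2$, and put $\mathsf Q=I-\mathsf P$. Then
\[
\operatorname{rank}\mathsf P\le\kappa^2m,\qquad\|\mathsf QB\mathsf Q\|_F^2\le\ell^2m/\kappa^2 .
\]
For $x\in\{\pm1\}^V$, let $E(x)=\mathsf Q\mathbf D_x\mathbf C_V\mathbf D_x\mathsf Q\succeq0$. Positive semidefinite matrices have nonnegative inner products. So for any tuple $X'=(x'^1,\dots,x'^\ell)$,
\[
\sum_l\|E(x'^l)\|_F^2\le\|\mathsf QB(X')\mathsf Q\|_F^2\le2\|B-B(X')\|_F^2+2\ell^2m/\kappa^2 .
\]
With $a=8/(\kappa^4m)$, this gives
\begin{equation}\label{eq:factor}
\sum_{X'}e^{-\frac a4\|B-B(X')\|_F^2}\le e^{2\ell^2/\kappa^6}\Big(\sum_xe^{-\|E(x)\|_F^2/(\kappa^4m)}\Big)^\ell .
\end{equation}
The prefactor is at most $e^{2\ell\kappa m}$. The vectors with $\|E(x)\|_F>\kappa^2m$ contribute at most $2^me^{-m}\le1$ to the inner sum. It remains to count the others.

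Let $\|E(x)\|_F\le\kappa^2m$. For $j\in[m]$, put $c_j=(C_{ij})_{i\in V}$. Cauchy--Schwarz in $L^2[0,1]$ gives $c_jc_j^{\top}\preceq\mathbf C_V$, so $\|\mathsf Q\mathbf D_xc_j\|_2^2\le\kappa^2m$. Average over $j$, and write $\circ$ for the entrywise product:
\begin{equation}\label{eq:quad}
x^\top(\mathsf Q\circ\Sigma)\,x\le\kappa^2m,\qquad\Sigma:=\frac1m\sum_jc_jc_j^\top .
\end{equation}
The diagonal entries of $\Sigma$ lie in $[\kappa,1]$, because $\rho_i\ge\kappa m$. By the Schur product theorem, $\mathsf Q\circ\Sigma$ and $\mathsf P\circ\Sigma$ are positive semidefinite. Their sum is the diagonal part of $\Sigma$, which is at least $\kappa I$. Also $\operatorname{tr}(\mathsf P\circ\Sigma)\le\kappa^2m$.

Let $\mathcal U$ be the span of the eigenvectors of $\mathsf Q\circ\Sigma$ with eigenvalue below $\kappa/2$. It does not depend on $x$. On unit vectors of $\mathcal U$, the quadratic form of $\mathsf P\circ\Sigma$ is at least $\kappa/2$, so $\dim\mathcal U\le2\kappa m$. By \eqref{eq:quad}, $x$ has squared distance at most $2\kappa m$ from $\mathcal U$.

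The ball of radius $\sqrt m$ in $\mathcal U$ has a $1$-net with at most $(3\sqrt m)^{2\kappa m}$ points. Since $\kappa m\ge1$, the vector $x$ has squared distance at most $6\kappa m$ from one of them. It therefore differs from the sign vector of that point in at most $6\kappa m$ places. The number of such $x$ is at most
\[
(3\sqrt m)^{2\kappa m}(m+1)^{6\kappa m}=e^{\mathcal O(\kappa m\ln m)} .
\]
Substituting into \eqref{eq:factor} proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{MFPT} M.~Ma, S.~T.~Flammia, J.~Preskill, Y.~Tong. Learning $k$-body Hamiltonians via compressed sensing. arXiv:2410.18928.
\bibitem{ST} M.~Shin, Y.~Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.
\bibitem{HTFS} H.-Y.~Huang, Y.~Tong, D.~Fang, Y.~Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. Phys.\ Rev.\ Lett.\ 130, 200403 (2023).
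\bibitem{BLMT} A.~Bakshi, A.~Liu, A.~Moitra, E.~Tang. Structure learning of Hamiltonians from real-time evolution. arXiv:2405.00082.
\bibitem{Zhao} A.~Zhao. Learning the structure of any Hamiltonian from minimal assumptions. arXiv:2410.21635.
\bibitem{Hu} H.-Y.~Hu et al. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv:2502.11900.
\bibitem{Abbas} A.~Abbas et al. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. arXiv:2509.09813.
\bibitem{CLS} Z.~Chen, J.~Li, J.~Slote. Lower bounds for learning Hamiltonians from time evolution. arXiv:2509.20665.
\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, M.~Sellke. When does adaptivity help for quantum state learning? arXiv:2206.05265.
\bibitem{CGYZ} S.~Chen, W.~Gong, Q.~Ye, Z.~Zhang. The log log jam in Gaussian state tomography. arXiv:2607.12983.
\bibitem{KLY} S.~Kimmel, G.~H.~Low, T.~J.~Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. Phys.\ Rev.\ A 92, 062315 (2015).
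\bibitem{WGFC} N.~Wiebe, C.~Granade, C.~Ferrie, D.~G.~Cory. Hamiltonian learning and certification using quantum resources. Phys.\ Rev.\ Lett.\ 112, 190501 (2014).
\bibitem{DOS} A.~Dutkiewicz, T.~E.~O'Brien, T.~Schuster. The advantage of quantum control in many-body Hamiltonian learning. Quantum 8, 1537 (2024).
\bibitem{Jordan} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation. Phys.\ Rev.\ Lett.\ 95, 050501 (2005).
\bibitem{MS} A.~Montanaro, C.~Shao. Quantum algorithms for learning a hidden graph and beyond. arXiv:2011.08611.
\bibitem{LWN} S.~Liu, X.~Wu, M.~Y.~Niu. Optimal and robust in-situ quantum Hamiltonian learning through parallelization. arXiv:2510.07818.
\bibitem{BD} T.~Blumensath, M.~E.~Davies. Iterative hard thresholding for compressed sensing. Appl.\ Comput.\ Harmon.\ Anal.\ 27 (2009).
\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang, E.~Snowberg. Batched bandit problems. Ann.\ Statist.\ 44 (2016).
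\bibitem{DA} M.~Dall'Arno. Hierarchy of bounds on accessible information and informational power. arXiv:1504.04429.
\bibitem{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady, T.~A.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. ISIT 2019.
\bibitem{Campbell} E.~Campbell. Random compiler for fast Hamiltonian simulation. Phys.\ Rev.\ Lett.\ 123, 070503 (2019).
\bibitem{CN} N.~Chiba, T.~Nishizeki. Arboricity and subgraph listing algorithms. SIAM J.\ Comput.\ 14 (1985).
\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. Amer.\ J.\ Math.\ 97 (1975).
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
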